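\documentclass[floatfix,pre,aps,notitlepage,onecolumn]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Optimal relaxation of a Metropolis random walk in a high-dimensional box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Metropolis walker in a convex box $K\subset\R^d$ attempts jumps drawn from a symmetric, position-independent distribution, and rejects those that leave $K$. We ask how small its relaxation time (the inverse spectral gap) can be made when this distribution is freely tailored to the box. For the worst box, the answer lies between $2^{d-1}$ and $(2+o(1))2^d$. Few walls are needed to force the base $2$: for every $\delta\in(0,1)$ and large $d$, there is a polytope with $O_\delta(d)$ facets in which every jump distribution has relaxation time at least $(2-\delta)^d$. With high probability, the optimal time is also exponential for a Gaussian random polytope with $\kappa d$ walls, $\kappa>2$, and for a cube whose walls receive a sufficiently small random tilt. Our upper bounds come from a converse to the rejection bound. This converse also solves the optimization problem, with the exact asymptotic prefactor, for the operator-norm ball of complex $n\times n$ matrices. There, the best gap is asymptotic to the probability that all eigenvalues of a random unitary matrix lie in a given half circle.
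\end{abstract}
\maketitle

\section{Introduction}

The random walk Metropolis algorithm \cite{Metropolis} leaves one choice to its user, the distribution of the attempted jumps. Much of the theory fixes the shape of this distribution and tunes its width. For smooth, well-conditioned convex potentials in dimension $d$, tuned Gaussian jumps give a relaxation time of order $d$ \cite{RGG,ALPW}. Much less is known about what can be gained by optimizing the whole distribution.

Chepelianskii, Majumdar, Schawe and Trizac \cite{MC2022} stressed that relaxation can be limited by the points where rejection is most likely. They observed in examples that the best jump length is the one at which this mechanism takes over from diffusion. Patr\'on \emph{et al.} \cite{Patron} then explored the optimization over shapes in one dimension. For a walker in an interval, Ref.~\cite{Box} contains an exact answer. Half of all jumps are rejected at an endpoint, so no symmetric distribution has a spectral gap above $1/2$, and flat jumps whose range is the length of the interval reach this value.

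We study the same optimization for a convex box in $\R^d$. It is well known that isotropic jumps can be trapped in a corner for an exponentially long time. This is why polynomial bounds for the ball walk assume a well spread initial condition \cite{KLS}, and why position-dependent rules such as hit-and-run are of interest \cite{LV}. This trap says little about the optimum, however: in a cube it disappears as soon as one moves a single coordinate at a time. For a fixed domain and small steps, Diaconis, Lebeau and Michel obtained the asymptotics of the gap, including for polytopes with jump directions adapted to the faces \cite{DLM1,DLM2}. One could thus hope that every convex box, or at least every polytope with a moderate number of walls, admits some efficient jump distribution.

We show that this is false, and we find the worst optimal time up to a constant factor. It is of order $2^d$, and the base $2$ is approached by polytopes whose number of walls is only linear in $d$. We also prove that a version of the rejection bound is asymptotically attainable when it is small enough. This gives a high-dimensional box whose optimum can be computed exactly to leading order.

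Two results from discrete geometry are the closest precursors. Gerencs\'er and Harangi \cite{GH} constructed $2^{d-1}+1$ points in $\R^d$ that form only acute angles, and these sets are the building blocks of our slow boxes. Gorodzha \cite{Gorodzha} recently proved Nasz\'odi's conjecture \cite{Naszodi} that the fractional illumination number of a convex body is at most $2^d$. In the present language this controls the acceptance probability of one short jump, and we borrow his minimization of an overlap energy. The new steps are the reduction to few walls and the passage from one jump to the spectral gap without loss of a constant.

Section \ref{sec:setup} defines the optimal relaxation time and treats some elementary boxes. Slow polytopes with few walls are built in section \ref{sec:few}. The converse to the rejection bound, and the resulting upper bound for all convex boxes, are proved in section \ref{sec:converse}. Section \ref{sec:matrix} is devoted to the matrix ball and section \ref{sec:random} to random boxes. The results are collected in section \ref{sec:summary} and discussed in section \ref{sec:conclusion}. Two estimates on short jumps are proved in the appendix.

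\section{The setup: optimal jumps in a convex box}
\label{sec:setup}

\subsection{The dynamics and its relaxation time}

A \emph{box} is a compact convex set $K\subset\R^d$ with nonempty interior, with $d\ge2$. Its volume is $|K|$. A \emph{jump distribution} is a Borel probability measure $w$ on $\R^d$ that is invariant under $\eta\mapsto-\eta$. It may depend on $K$ in any way, and it may be singular. The walker at $x$ draws $\eta$ from $w$, moves to $x+\eta$ if this point is in $K$, and stays at $x$ otherwise. Its density obeys the Master equation
\begin{equation}
P_{t+1}(x)=\int_{K-x}P_t(x+\eta)\,w(\dd\eta)+R(x)P_t(x),\qquad R(x)=1-w(K-x).
\label{eq:master}
\end{equation}
The operator on the right is self-adjoint on $L^2(K)$. For real $f\in L^2(K)$ and $L\subset K$, put
\begin{equation}
\E_w(f)=\frac12\int w(\dd\eta)\int_{K\cap(K-\eta)}[f(x+\eta)-f(x)]^2\,\dd x,
\qquad V_L(f)=\min_{c\in\R}\int_L(f-c)^2\,\dd x .
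\end{equation}
The spectral gap and the optimal relaxation time are
\begin{equation}
\gamma(K,w)=\inf_{V_K(f)>0}\frac{\E_w(f)}{V_K(f)},\qquad \tau(K)=\inf_w\frac1{\gamma(K,w)} .
\end{equation}
We write $\tau_c(K)\ge\tau(K)$ for the infimum over those $w$ that have a density. Both times are invariant under invertible affine maps of $K$.

Negative eigenvalues play no role in this optimization. Let $\Lambda$ be the spectral radius of Eq.~\eqref{eq:master} on functions of zero mean, so that $1/(1-\Lambda)\ge1/\gamma$. If a fraction $\gamma/(2+\gamma)$ of the jumps is replaced by jumps too long to be accepted, the new chain has $1/(1-\Lambda)=1/\gamma+1/2$. Optimizing $1/(1-\Lambda)$ instead of $1/\gamma$ therefore changes $\tau$ and $\tau_c$ by at most $1/2$.

\subsection{The rejection bound}

Our lower bounds on $\tau$ rest on the standard obstruction used in Refs.~\cite{MC2022,Box}. We state it in a form that allows singular jumps and boundary points.

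\begin{lemma}
\label{lem:rej}
For every jump distribution $w$ and every $x\in K$,
\begin{equation}
\gamma(K,w)\le w\{\eta\ne0:\ x+\eta\in K\}.
\label{eq:rej}
\end{equation}
Consequently, for every probability measure $\mu$ on $K$,
\begin{equation}
\frac1{\tau(K)}\le\sup_{\eta\neq0}\ \mu\{x:\ x+\eta\in K\}.
\label{eq:dual}
\end{equation}
\end{lemma}

\begin{proof}
Let $A$ be the part of $K$ within distance $r$ of $x$. By the symmetry of $w$,
\[
\E_w(1_A)=\int\big|\{y\in A:\ y+\eta\in K\setminus A\}\big|\,w(\dd\eta)
\le|A|\;w\{\eta\ne0:\ \mathrm{dist}(x+\eta,K)\le r\}.
\]
Also $V_K(1_A)=|A|(1-|A|/|K|)$ and $|A|>0$. Since $K$ is closed, the limit $r\to0$ gives Eq.~\eqref{eq:rej}. Averaging over $x$ with respect to $\mu$ and exchanging the integrals gives Eq.~\eqref{eq:dual}.
\end{proof}

\subsection{Flat jumps, cubes, prisms and acute polytopes}
\label{sec:examples}

The optimal choice of Ref.~\cite{Box} has an obvious extension, the uniform distribution on $K-K$. From any point, a jump is then accepted with probability $|K|/|K-K|$, and an accepted jump lands uniformly in $K$. Hence $1/\gamma=|K-K|/|K|$. This ratio is $2^d$ for a centrally symmetric box. Its maximum is $\binom{2d}{d}=4^{d-o(d)}$, reached by the simplex \cite{RS}.

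Flat jumps can be very far from optimal. In the cube $[-1,1]^d$, choose one coordinate at random and displace it uniformly in $[-2,2]$. The transition operator is $\frac12+\frac1{2d}\sum_i\Pi_i$, where the commuting projections $\Pi_i$ average over one coordinate. Therefore
\begin{equation}
\tau([-1,1]^d)\le2d .
\label{eq:cube}
\end{equation}

Next take the prism $K=T\times[-1,1]^{d-2}$ over a triangle $T$. The six triangles $\pm(T-a)$, with $a$ a vertex of $T$, tile the hexagon $T-T$. So the $6\cdot2^{d-2}$ sets $\pm(K-v)$, with $v$ a vertex of $K$, tile $K-K$. A symmetric density gives mass at most $1/(6\cdot2^{d-2})$ to one of the sets $K-v$. By Eq.~\eqref{eq:rej}, flat jumps are optimal among densities:
\begin{equation}
\tau_c(T\times[-1,1]^{d-2})=\tfrac32\,2^d .
\label{eq:prism}
\end{equation}
This prism is also the conjectured extremal body in the X-ray problem of Bezdek and Zamfirescu \cite{BZ}.

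To obstruct singular jumps as well, we use acute sets. Gerencs\'er and Harangi \cite{GH} proved that for every $k\ge2$ there is a set $S\subset\R^k$ of $2^{k-1}+1$ points such that
\begin{equation}
\langle v-u,\,v'-u\rangle>0\qquad\text{for all }u\in S\text{ and }v,v'\in S\setminus\{u\}.
\label{eq:acute}
\end{equation}
Such a set spans $\R^k$ affinely, because a set without obtuse angles in $\R^{k-1}$ has at most $2^{k-1}$ points \cite{DG}. Take $k=d$ and $K=\mathrm{conv}\,S$. If $\eta\neq0$ and $u+\eta\in K$ with $u\in S$, then Eq.~\eqref{eq:acute} gives $\langle\eta,v-u\rangle>0$ for every other $v\in S$. Exchanging $u$ and $v$, we see that no nonzero jump is accepted at two points of $S$. Equation \eqref{eq:dual} yields
\begin{equation}
\tau(\mathrm{conv}\,S)\ge2^{d-1}+1 .
\label{eq:GH}
\end{equation}

\section{Slow boxes with few walls}
\label{sec:few}

The box in Eq.~\eqref{eq:GH} is specified by exponentially many points, whereas a box used in a simulation is given by a short list of constraints. Restricting the number of constraints does not improve the base of the exponential.

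\begin{theorem}
\label{thm:few}
For all integers $4\le k\le d$ there is a polytope $K\subset\R^d$ with at most $4^kd$ facets such that
\begin{equation}
\tau(K)\ge\left(\frac{2^{k-1}}{k(k+1)}\right)^{\lfloor d/k\rfloor}.
\label{eq:few}
\end{equation}
In particular, for every $\delta\in(0,1)$ there is $C_\delta$ such that, for all large $d$, some polytope with at most $C_\delta d$ facets has $\tau\ge(2-\delta)^d$. For all large $d$, some polytope with at most $d^2$ facets has $\log_2\tau\ge d-O(d\log\log d/\log d)$.
\end{theorem}

The last two statements follow from Eq.~\eqref{eq:few} by taking for $k$ a large constant, or $k=\lfloor\frac12\log_2d\rfloor$.

It suffices to treat $d=nk$, with at most $4^kd/(2k)$ facets. Indeed, $\tau(K\times K')\ge\tau(K)$ for any box or interval $K'$: test the gap on functions of the first factor, and replace $w$ by its marginal. The missing dimensions can thus be supplied by a cube, at the cost of fewer than $2d$ facets.

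\subsection{Coupling acute blocks}

A product of small acute polytopes is not slow, since the walker can move in one factor at a time. We defeat such moves by letting each corner of each factor shift slightly, and independently, when the walker moves.

Let $S\subset\R^k$ satisfy Eq.~\eqref{eq:acute}, with $M=2^{k-1}+1$ points. For $u\in S$ define the cone
\begin{equation}
C_u=\{z\in\R^k:\ \langle z,v-u\rangle\ge0\ \text{ for all }v\in S\setminus\{u\}\}.
\end{equation}
These cones have three properties.
\begin{enumerate}
\item[(i)] For $u\ne v$, the set $C_u\cap C_v$ lies in the hyperplane orthogonal to $v-u$, so it has zero volume.
\item[(ii)] $\bigcap_uC_u=\{0\}$, because the differences $v-u$ span $\R^k$.
\item[(iii)] For $v\ne u$ in $S$, the vector $v-u$ satisfies all the inequalities defining $C_u$ strictly.
\end{enumerate}
Write $x\in\R^d$ as $(x_1,\dots,x_n)$ with $x_i\in\R^k$. For $1\le i\le n$ and $u\in S$, let $G_{iu}$ be independent $k\times d$ matrices with independent standard Gaussian entries. For $\lambda>0$ set
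\begin{equation}
L_{iu}x=x_i+\lambda G_{iu}x,\qquad
K=\{x:\ L_{iu}x\in u+C_u\ \text{ for all }i,u\}.
\end{equation}
This set is defined by $N=nM(M-1)$ inequalities, and $d\le N\le4^kd/(2k)$. Their linear parts are the forms
\[
\ell_{iuv}(x)=\langle L_{iu}x,\,v-u\rangle .
\]

With probability tending to $1$ as $\lambda\to0$, the following holds:
\begin{enumerate}
\item[(A)] $K$ is a box, and for each $\mathbf u=(u_1,\dots,u_n)\in S^n$ there is a point $x^{\mathbf u}\in K$ with $L_{iu_i}x^{\mathbf u}=u_i$ for all $i$.
\end{enumerate}
To see this, fix the matrices and start from $\lambda=0$. By (ii), the minimum of the $N$ forms is negative on the whole unit sphere. By compactness this persists for small $\lambda$, so $K$ is bounded. By (iii), the point whose blocks all equal the barycenter of $S$ satisfies every inequality strictly, so $K$ has an interior for small $\lambda$. Finally, the $d$ linear equations for $x^{\mathbf u}$ have a solution that tends to $\mathbf u$ as $\lambda\to0$. It satisfies the constraints indexed by $(i,u_i)$ by construction, and the others for small $\lambda$ by (iii).

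\subsection{Counting the corners that accept a given jump}

If $x^{\mathbf u}+\eta\in K$, then $L_{iu_i}\eta\in C_{u_i}$ for every $i$. Define
\begin{equation}
m_i(\eta)=\#\{u\in S:\ L_{iu}\eta\in C_u\},\qquad m(\eta)=\sum_{i=1}^nm_i(\eta).
\end{equation}
By the inequality of arithmetic and geometric means,
\begin{equation}
\#\{\mathbf u\in S^n:\ x^{\mathbf u}+\eta\in K\}\le\prod_im_i(\eta)\le\big(m(\eta)/n\big)^n .
\label{eq:amgm}
\end{equation}
We need a bound on $m(\eta)$ for all $\eta\ne0$, including jumps chosen with full knowledge of the matrices. The point is that a best jump is determined by only a few of them. This is the principle of sample compression in learning theory \cite{LW}.

Call a unit vector \emph{critical} if $d-1$ linearly independent forms $\ell_{iuv}$ vanish on it. Assume (A) and let $\eta\ne0$. Consider the cone of vectors $\zeta$ such that $\ell_{iuv}(\zeta)\ge0$ whenever $\ell_{iuv}(\eta)\ge0$, and $\ell_{iuv}(\zeta)\le0$ otherwise. This polyhedral cone contains $\eta$. It contains no line, since $K$ is bounded. It therefore has an extreme ray, which is spanned by a critical vector $\zeta$, and $m(\zeta)\ge m(\eta)$. So it is enough to bound $m$ on critical vectors.

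Fix a set of $d-1$ triples $(i,u,v)$, and condition on the at most $d-1$ matrices $G_{iu}$ that they involve. If the corresponding forms are independent, they determine two critical vectors. Let $\zeta$ be either one. For the remaining pairs $(i,u)$, the vectors $L_{iu}\zeta$ are conditionally independent Gaussians, with mean $\zeta_i$ and covariance $\lambda^2I_k$. This law does not depend on $u$. By (i), the conditional probabilities $p_{iu}$ of the events $\{L_{iu}\zeta\in C_u\}$ satisfy $\sum_up_{iu}\le1$ for each $i$. The probability that at least $q$ of these independent events occur is at most
\begin{equation}
\frac1{q!}\Big(\sum_{i,u}p_{iu}\Big)^q\le\left(\frac{en}{q}\right)^q .
\end{equation}
Take $q=kd=k^2n$. The number of sets of triples is $\binom N{d-1}\le(eN/d)^d\le4^{kd}$. A union bound shows that, outside an event of probability at most
\begin{equation}
2\left(\frac{4e}{k^2}\right)^{kd}\le2\left(\frac e4\right)^{16}<\frac12,
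\end{equation}
every critical vector has $m(\zeta)\le d-1+kd<k(k+1)n$.

This estimate does not depend on $\lambda$. For small $\lambda$ there is thus a choice of matrices for which both (A) and the bound on $m$ hold. By Eq.~\eqref{eq:amgm}, each nonzero jump is then accepted for at most $[k(k+1)]^n$ of the $M^n$ labels $\mathbf u$. Equation \eqref{eq:dual}, with $\mathbf u$ uniformly distributed, completes the proof of Theorem \ref{thm:few}.

\section{From the rejection probability to the relaxation rate}
\label{sec:converse}

\subsection{A converse to the rejection bound}

A large acceptance probability does not by itself give a large gap, as very short jumps show. We now prove that it is enough for the accepted jumps to land slightly inside the box, provided that the acceptance probability aimed at is small.

Place the origin at the center of the ellipsoid of largest volume contained in $K$. For a centrally symmetric box this is the center of symmetry. Write $K_h=(1-h)K$.

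\begin{theorem}
\label{thm:converse}
Let $0<\epsilon\le1/d$, $0<\delta\le1/6$ and $0<\alpha\le10^{-9}\delta^8\epsilon^6d^{-13}$. Suppose that a jump distribution $\nu$ satisfies
\begin{equation}
\nu\{\eta:\ x+\eta\in K_\epsilon\}\ge\alpha\qquad\text{for all }x\in K.
\label{eq:inward}
\end{equation}
Then there is a jump distribution $w$ with a density such that $\gamma(K,w)\ge(1-6\delta)\alpha$.
\end{theorem}

The proof combines a return to the bulk with a Poincar\'e inequality in the bulk, in the spirit of Ref.~\cite{BBCG}. To avoid losing a factor, we must prevent a walker that has just left the walls from jumping straight back. This is done by using two very different short length scales.

\begin{proof}
By John's theorem \cite{John}, a linear change of variables ensures $B\subset K\subset dB$, where $B$ is the unit ball. The appendix gives, for each $0<h\le1/2$, a symmetric density $\phi_h$ supported in $hB$ such that
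\begin{align}
V_{K_h}(f)&\le20\,d^3h^{-2}\,\E_{\phi_h}(f)&&\text{for all }f\in L^2(K),
\label{eq:bulk}\\
\int_{K\setminus K_\rho}\phi_h(x-z)\,\dd x&\le9\,d^2\rho/h&&\text{for all }z\in\R^d,\ 0<\rho\le1/2 .
\label{eq:layer}
\end{align}
Choose
\begin{equation}
h=\frac\epsilon2,\qquad\rho=\frac{\delta^3h^3}{180\,d^5},\qquad
w_1=\nu*\phi_h,\qquad w=(1-2\delta)w_1+\delta\phi_h+\delta\phi_\rho .
\end{equation}
Let $\Sigma=K\setminus K_\rho$ be the thin layer along the walls. It is disjoint from $K_h$. Since $K_\epsilon+hB\subset K_h$, Eqs.~\eqref{eq:inward} and \eqref{eq:layer} give
\begin{equation}
\int_{K_h}w_1(y-x)\,\dd y\ge\alpha\quad(x\in K),\qquad
\int_\Sigma w_1(y-x)\,\dd x\le\frac{9d^2\rho}h\quad(y\in\R^d).
\label{eq:flows}
\end{equation}

Let $V_K(f)=1$. We may assume $\E_w(f)\le\alpha$, as there is otherwise nothing to prove. Subtract a constant so that $f$ has zero mean on $K_h$. Equation \eqref{eq:bulk}, used at the scales $h$ and $\rho$, yields
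\begin{equation}
\int_{K_h}f^2\le\frac{20d^3\alpha}{\delta h^2},\qquad
V_{K_\rho}(f)\le\frac{20d^3\alpha}{\delta\rho^2}\le\frac\delta3 .
\label{eq:small}
\end{equation}
The last step follows from the assumption on $\alpha$, because $60\cdot180^2\cdot2^6<10^9$.

Let $c$ be the mean of $f$ on $K_\rho$. Then $c^2|K_h|\le\int_{K_h}(f-c)^2\le\delta/3$. Moreover $|K_\rho|\le2|K_h|$, since $(1-h)^d\ge1/2$. Hence
\[
\int_{K_\rho}f^2=V_{K_\rho}(f)+c^2|K_\rho|\le\delta .
\]
As $\int_Kf^2\ge1$, the function $f$ is concentrated at the walls: $\int_\Sigma f^2\ge1-\delta$.

We now keep in $\E_{w_1}$ only the jumps between $\Sigma$ and $K_h$, in both directions. The triangle inequality in $L^2$, with Eqs.~\eqref{eq:flows} and \eqref{eq:small}, gives
\begin{align*}
\E_{w_1}(f)^{1/2}&\ge\left(\int_\Sigma\int_{K_h}w_1(y-x)[f(x)-f(y)]^2\,\dd y\,\dd x\right)^{1/2}\\
&\ge\sqrt{\alpha(1-\delta)}-\left(\frac{9d^2\rho}{h}\cdot\frac{20d^3\alpha}{\delta h^2}\right)^{1/2}
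=\sqrt\alpha\,\big(\sqrt{1-\delta}-\delta\big)\ge(1-2\delta)\sqrt\alpha .
\end{align*}
Therefore $\E_w(f)\ge(1-2\delta)^3\alpha\ge(1-6\delta)\alpha$.
\end{proof}

\subsection{The bound for an arbitrary convex box}

\begin{theorem}
\label{thm:all}
There is an absolute constant $d_0$ such that, for $d\ge d_0$, every box $K\subset\R^d$ admits a jump distribution $w$ with a density for which $\gamma(K,w)\ge(1-7/d)\,2^{-d-1}$. Consequently,
\begin{equation}
2^{d-1}<\sup_K\tau(K)\le(2+o(1))\,2^d,\qquad
\tfrac32\,2^d\le\sup_K\tau_c(K)\le(2+o(1))\,2^d .
\label{eq:minimax}
\end{equation}
\end{theorem}

\begin{proof}
We construct $\nu$ by Gorodzha's method \cite{Gorodzha}. Let $L=K_\epsilon$ with $\epsilon=d^{-2}$. Let $\mathcal C$ be the closed convex hull in $L^2(\R^d)$ of the densities $g_x=1_{L-x}/|L|$, $x\in K$. These have a common bounded support, so all elements of $\mathcal C$ are probability densities.

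Translation by $x+y$ shows that $|(L-x)\cap(L-y)|=|(L+x)\cap(L+y)|$. A convex combination $\sum_jp_jg_{x_j}$ therefore has the same $L^2$ norm as $\sum_jp_j1_{L+x_j}/|L|$. The latter is a probability density supported in $2K$. By the Cauchy--Schwarz inequality, $\|g\|_2^2\ge1/(2^d|K|)$ for every $g\in\mathcal C$.

Let $g$ be the element of $\mathcal C$ of smallest norm. Then $\langle g,g_x\rangle\ge\|g\|_2^2$ for every $x\in K$, so that
\[
\int_{L-x}g\ge\frac{|L|}{2^d|K|}\ge\left(1-\frac1d\right)2^{-d}.
\]
The symmetric density $\nu(\eta)=[g(\eta)+g(-\eta)]/2$ satisfies Eq.~\eqref{eq:inward} with $\alpha=(1-1/d)2^{-d-1}$. For large $d$, Theorem \ref{thm:converse} applies with $\delta=1/d$ and gives the stated gap. The lower bounds in Eq.~\eqref{eq:minimax} are Eqs.~\eqref{eq:GH} and \eqref{eq:prism}.
\end{proof}

\subsection{Adding a convex potential}

In a potential $U$, measured in units of $k_BT$, a jump from $x$ to $y\in K$ is accepted with probability $\min(1,e^{U(x)-U(y)})$. The form $\E_w$ acquires the weight $\min(e^{-U(x)},e^{-U(y)})$, and $V_K$ the weight $e^{-U}$. The proof of Lemma \ref{lem:rej} is unchanged for bounded $U$, so the lower bound \eqref{eq:GH} persists. The upper bound also keeps its dependence on the dimension.

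\begin{corollary}
\label{cor:pot}
Let $K\subset\R^d$ be a box and let $U$ be continuous and convex on $K$, with $\max U-\min U\le J$ for an integer $J\ge1$. Some jump distribution with a density has relaxation time at most $CJ^32^d$, where $C$ is an absolute constant.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:all}, and by using flat jumps for $d<d_0$, every box admits a density with $1/\gamma\le C_02^d$, where $C_0$ is absolute. Take $\min U=0$. Let $w_j$ be such a density for the box $\Omega_j=\{U\le j\}$, $1\le j\le J$, and let $w=J^{-1}\sum_jw_j$. The weighted Dirichlet form of $w$ is at least $D/(C_02^dJ)$, where $D=\sum_je^{-j}V_{\Omega_j}(f)$.

Let $c_j$ be the mean of $f$ on $\Omega_j$, and $p_j=e^{-j}|\Omega_j|$. We have $|\Omega_j|(c_j-c_{j+1})^2\le V_{\Omega_{j+1}}(f)$, so
\[
\sum_{j<J}p_j(c_j-c_{j+1})^2\le eD .
\]
By the Brunn--Minkowski inequality the sequence $p_j$ is log-concave. If it is largest at $j_0$, then $p_i\ge p_j$ for all $i$ between $j$ and $j_0$. The Cauchy--Schwarz inequality then gives $p_j(c_j-c_{j_0})^2\le eJD$. Since $e^{-U}\le e\sum_je^{-j}1_{\Omega_j}$,
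\[
\int_K(f-c_{j_0})^2e^{-U}\le e\Big[D+\sum_jp_j(c_j-c_{j_0})^2\Big]\le11J^2D .
\]
This proves the claim with $C=11C_0$.
\end{proof}

\section{Solution for the unit ball of matrices}
\label{sec:matrix}

Let $\mathcal B_n$ be the set of complex $n\times n$ matrices of operator norm at most $1$. It is a centrally symmetric box of real dimension $d=2n^2$, whose extreme points are the unitary matrices. Let $p_n$ be the probability that all eigenvalues of a Haar distributed unitary matrix have positive real part. Widom's formula \cite{Widom,DIKZ} gives the probability that no eigenvalue lies in a fixed arc of half-length $\beta\in(0,\pi)$. Its logarithm is
\begin{equation}
n^2\ln\cos\frac\beta2-\frac14\ln\Big(n\sin\frac\beta2\Big)+\frac{\ln2}{12}+3\zeta'(-1)+o(1),
\label{eq:widom}
\end{equation}
where $\zeta$ is now the Riemann zeta function. The probability $p_n$ corresponds to $\beta=\pi/2$.

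\begin{theorem}
\label{thm:matrix}
For all sufficiently large $n$,
\begin{equation}
\frac1{p_n}\le\tau(\mathcal B_n)\le\tau_c(\mathcal B_n)\le\frac1{(1-8/n)\,p_n}.
\end{equation}
Hence, as $n\to\infty$,
\begin{equation}
\tau(\mathcal B_n)\sim\tau_c(\mathcal B_n)\sim2^{-5/24}\,e^{-3\zeta'(-1)}\;n^{1/4}\,2^{n^2/2}.
\label{eq:matrix}
\end{equation}
\end{theorem}

\subsection{No jump distribution has a gap above $p_n$}

Fix a jump $\eta\ne0$ and write it in polar form $\eta=-YH$, with $Y$ unitary and $H\ge0$. Let $Q$ be a Haar unitary, so that $W=Q^*Y$ is also Haar distributed. The condition $Q+\eta\in\mathcal B_n$ reads $\|I-WH\|\le1$, that is,
\begin{equation}
WH+HW^*\ge H^2 .
\end{equation}
As in Lyapunov's stability criterion, we evaluate this inequality on an eigenvector, $Wu=e^{i\vartheta}u$:
\begin{equation}
2\cos\vartheta\;u^*Hu\ge|Hu|^2 .
\end{equation}
The spectrum of $W$ is almost surely simple, and its law is invariant under unitary conjugation. Almost surely, then, no eigenvector lies in the proper subspace $\ker H$. Acceptance thus forces $\cos\vartheta>0$ for every eigenvalue, which has probability $p_n$. Equation \eqref{eq:dual}, with $\mu$ the Haar measure, gives $\tau(\mathcal B_n)\ge1/p_n$.

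\subsection{Short unitary jumps reach the bound}

Let $\nu$ be the law of $\eta=-aY$, where $Y$ is a Haar unitary and $a=n^{-3}$. Any $X\in\mathcal B_n$ can be written $X=QH$, with $Q$ unitary and $0\le H\le I$. Then $\|X+\eta\|=\|H-aW\|$, where $W=Q^*Y$ is Haar distributed.

Put $s=1-2a$, and suppose that all eigenangles of $W$ satisfy $|\vartheta_j|\le s\pi/2$. Then $\cos\vartheta_j\ge2a$, so $\mathrm{Re}\,u^*Wu\ge2a$ for every unit vector $u$. Let $b=|u-Hu|$. The inequality $H^2+(I-H)^2\le I$ gives $|Hu|^2\le1-b^2$, and we also have $\mathrm{Re}\,(Hu)^*Wu\ge2a-b$. Therefore
\begin{equation}
|Hu-aWu|^2\le1-b^2-2a(2a-b)+a^2=1-(b-a)^2-2a^2\le(1-a^2)^2 .
\end{equation}
On this event, $X+\eta\in(1-a^2)\mathcal B_n$.

The joint density of the eigenangles is proportional to $\prod_{j<l}\sin^2[(\vartheta_j-\vartheta_l)/2]$. Rescale all angles by $s$, and use $\sin(sy)\ge s\sin y$ for $0\le y\le\pi/2$. The event is seen to have probability at least
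\[
s^{n}s^{n(n-1)}p_n\ge(1-2/n)\,p_n .
\]
So Eq.~\eqref{eq:inward} holds with $\epsilon=n^{-6}$ and $\alpha=(1-2/n)p_n$. By Eq.~\eqref{eq:widom}, $\alpha$ decays faster than any power of $n$. For large $n$, Theorem \ref{thm:converse} applies with $\delta=1/n$ and gives a density with gap at least $(1-8/n)p_n$. This completes the proof of Theorem \ref{thm:matrix}.

\section{Random boxes}
\label{sec:random}

Exponential slowness requires no special design. It appears in two simple random models, one of which is arbitrarily close to the cube.

\begin{theorem}
\label{thm:random}
Let the vectors $g_i^\pm$ and $a_i$ be independent standard Gaussians in $\R^d$.
\begin{enumerate}
\item[(a)] Let $d\ge12$, and let $\Gamma_\lambda$ be the tilted cube defined by $\sigma x_i+\lambda\langle g_i^\sigma,x\rangle\le1$ for $1\le i\le d$ and $\sigma=\pm$. With probability at least $1-2^{-d/12}$, there is $\lambda_0>0$ such that $\tau(\Gamma_\lambda)\ge2^{d/12}$ for all $0<\lambda<\lambda_0$.
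\item[(b)] Fix $\kappa>2$. There is $c>0$ such that, with probability tending to $1$ as $d\to\infty$, the set $K=\{x:\langle a_i,x\rangle\le1,\ 1\le i\le\lfloor\kappa d\rfloor\}$ is a box with $\tau(K)\ge e^{cd}$.
\end{enumerate}
\end{theorem}

Both proofs use Wendel's formula \cite{Wendel}: $m$ independent standard Gaussian vectors in $\R^k$ lie in some closed half-space bounded by a hyperplane through the origin with probability
\begin{equation}
q(m,k)=2^{-(m-1)}\sum_{j<k}\binom{m-1}{j}\le2^{-m}\sum_{j\le k}\binom mj .
\end{equation}

\subsection{The tilted cube}

For small $\lambda$, the set $\Gamma_\lambda$ is a box with one vertex for each sign vector $(\sigma_1,\dots,\sigma_d)$. A jump accepted at that vertex satisfies
\begin{equation}
\sigma_i\eta_i+\lambda\langle g_i^{\sigma_i},\eta\rangle\le0\qquad\text{for all }i.
\label{eq:tilt}
\end{equation}
Call the index $i$ \emph{free} for $\eta$ if its inequality holds for both values of $\sigma_i$. Let $k=\lfloor d/12\rfloor$. If every $\eta\ne0$ has more than $k$ indices that are not free, then every such jump is accepted at a fraction at most $2^{-k-1}$ of the vertices. Equation \eqref{eq:dual} then gives the claim.

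Suppose that this condition fails along a sequence $\lambda\to0$. Passing to a subsequence, we find a fixed set $I$ of $k$ indices and unit jumps converging to a vector $u$, for which all $i\notin I$ are free. For these $i$, the limit of Eq.~\eqref{eq:tilt} gives $u_i=0$. Adding the two inequalities and dividing by $\lambda$ before taking the limit gives $\langle g_i^++g_i^-,u\rangle\le0$. The $d-k$ independent Gaussian vectors $g_i^++g_i^-$, $i\notin I$, restricted to the coordinates in $I$, thus lie in a half-space of $\R^k$.

The binary entropy of $1/12$ is $0.4138\ldots<5/12$, so $\sum_{j\le k}\binom dj\le2^{5d/12}$. The probability that such a set $I$ exists is therefore at most
\[
\binom dk\,q(d-k,k)\le2^{5d/12}\,2^{-11d/12}\,2^{5d/12}=2^{-d/12}.
\]
This proves (a).

\subsection{Independent walls}

Let $N=\lfloor\kappa d\rfloor$, and take $b\in(0,1/2)$ with $(1-b)\kappa\ge1+\kappa/2$. Since $1+\kappa/2>2$, Hoeffding's inequality gives $q(N-\lfloor bN\rfloor,d)\le e^{-c_1d}$ for large $d$, where $c_1>0$ depends only on $\kappa$. Decrease $b$ so that $\binom N{\lfloor bN\rfloor}\le e^{c_1d/2}$. By a union bound, with probability tending to $1$, every $\eta\ne0$ has $\langle a_i,\eta\rangle>0$ for at least $bN$ indices. In particular $K$ is bounded, and the origin is interior to the convex hull of the $a_i$.

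Donoho and Tanner \cite{DT} proved that there is $r=r(\kappa)>0$ such that, with probability tending to $1$, any $\lfloor rd\rfloor$ of the $a_i$ span a proper face of this convex hull. For each set $I$ of $\lfloor rd\rfloor$ indices, there is then a point $x^I\in K$ with $\langle a_i,x^I\rangle=1$ for all $i\in I$. A jump accepted at $x^I$ has $\langle a_i,\eta\rangle\le0$ for all $i\in I$. For fixed $\eta\neq0$ and uniformly chosen $I$, this has probability at most $(1-b)^{\lfloor rd\rfloor}$. Equation \eqref{eq:dual} proves (b).

\section{Summary of the optimal relaxation times}
\label{sec:summary}

All times below are inverse spectral gaps, optimized over symmetric, position-independent jumps.

{\bf Arbitrary convex boxes}: Every box can be relaxed in a time $(2+o(1))2^d$, whereas flat jumps may need $\binom{2d}{d}$. Some boxes need more than $2^{d-1}$ whatever the jumps. Among jump distributions with a density, the worst case is located within a factor $4/3+o(1)$ (Theorem \ref{thm:all}). A continuous convex potential of range at most $J$ multiplies the upper bound by $O(J^3)$ (Corollary \ref{cor:pot}).

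{\bf Polytopes with few walls}: For large $d$, a number of walls linear in $d$ can force any base below $2$, and $d^2$ walls can force $\tau=2^{d-o(d)}$ (Theorem \ref{thm:few}). By Theorem \ref{thm:all}, the base cannot exceed $2$.

{\bf Random polytopes}: The optimal time is exponential with high probability in both models of Theorem \ref{thm:random}. In particular, the linear time \eqref{eq:cube} of the cube does not survive an arbitrarily small random tilt of its walls.

{\bf The matrix ball}: The optimum is given by Eq.~\eqref{eq:matrix}, with a numerical prefactor close to $1.42$. It is $2^{d/4+o(d)}$, against $2^d$ for flat jumps. For the distribution constructed in section \ref{sec:matrix},
\[
(1-8/n)\,p_n\le\gamma\le1-\sup_xR(x)\le p_n .
\]
The gap and the rejection bound thus agree asymptotically at the optimum, as they agree exactly for the interval of Ref.~\cite{Box}.

\section{Conclusion}
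\label{sec:conclusion}

In one dimension, rejection at the walls limits the Metropolis gap to $1/2$. We have shown that in the worst convex box of dimension $d$ this limit becomes of order $2^{-d}$, and that a gap of this order can be reached in every convex box. The exponential cost cannot in general be removed by engineering the jump distribution, even when the box is described by a short list of linear constraints.

Our lower bounds concern the long-time rate and the worst initial condition. They do not conflict with the polynomial bounds known for well spread initial conditions \cite{KLS}, or for position-dependent moves \cite{LV}.

We have not determined the exact constants in Eq.~\eqref{eq:minimax}. For densities, it is natural to ask whether the triangular prism is the slowest box in every dimension. The true exponential rates of the two random models also remain open.

\appendix
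\section{Two estimates on short jumps}

We prove Eqs.~\eqref{eq:bulk} and \eqref{eq:layer} for $B\subset K\subset dB$ and $0<h\le1/2$. With $r=h/\sqrt d$, define
\begin{equation}
\phi_h(\eta)=\prod_{j=1}^d\frac1r\cos^2\Big(\frac{\pi\eta_j}{2r}\Big)\,1_{\{|\eta_j|\le r\}} .
\end{equation}
This is a symmetric $C^1$ probability density supported in $hB$. Each factor $\varphi$ has $\int\varphi'^2/\varphi=\pi^2/r^2$ and $\int\varphi'=0$. For every unit vector $v$ it follows that
\begin{equation}
\int\frac{\langle v,\nabla\phi_h\rangle^2}{\phi_h}=\frac{\pi^2d}{h^2},
\qquad\int|\nabla\phi_h|\le\left(\int\frac{|\nabla\phi_h|^2}{\phi_h}\right)^{1/2}=\frac{\pi d}h .
\label{eq:fisher}
\end{equation}

\emph{The bulk estimate.} Extend $f$ by zero and let $g=\phi_h*f$. For $x\in K_h$ put
\[
\Delta(x)=\int\phi_h(\eta)[f(x-\eta)-f(x)]^2\,\dd\eta .
\]
Since $K_h+hB\subset K$, we have $\int_{K_h}\Delta\le2\E_{\phi_h}(f)$. Jensen's inequality gives $(f-g)^2\le\Delta$. Moreover $\nabla g(x)=\int[f(x-\eta)-f(x)]\nabla\phi_h(\eta)\,\dd\eta$, so Eq.~\eqref{eq:fisher} and the Cauchy--Schwarz inequality give $|\nabla g|^2\le\pi^2dh^{-2}\Delta$.

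On a bounded convex domain $L$, the Payne--Weinberger inequality \cite{PW} states that $V_L(g)\le(\mathrm{diam}\,L/\pi)^2\int_L|\nabla g|^2$. As $\mathrm{diam}\,K_h\le2d$,
\[
V_{K_h}(f)\le2\int_{K_h}(f-g)^2+2V_{K_h}(g)\le\big(4+16d^3h^{-2}\big)\E_{\phi_h}(f).
\]
This implies Eq.~\eqref{eq:bulk}.

\emph{The layer estimate.} Let $\Phi(s)=\int_{sK}\phi_h(x-z)\,\dd x=s^d\int_K\phi_h(sy-z)\,\dd y$. For $1/2\le s\le1$, the bound $|x|\le d$ on $K$ and Eq.~\eqref{eq:fisher} give
\[
\Phi'(s)=\frac1s\int_{sK}\big[d\,\phi_h(x-z)+\langle x,\nabla\phi_h(x-z)\rangle\big]\,\dd x
\le2\Big(d+\frac{\pi d^2}h\Big)\le\frac{9d^2}h .
\]
Integration from $s=1-\rho$ to $s=1$ gives Eq.~\eqref{eq:layer}.

\end{document}
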